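# Gaussian equivalence for conditional density estimation under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The general regularisation scheme handles conditional density estimation as if it were a regression problem, and it is applied to time series although its guarantees concern independent data. We show that the reduction to regression holds for the statistical experiments themselves, whatever the dependence. For conditional densities $f$ that are bounded below and vary in a reproducing kernel Hilbert space $\mathcal H$ with bounded kernel, $n$ responses can be converted one at a time into Gaussian white noise observations at the same covariates, and conversely. The conversion gives up at most a fraction $\delta$ of the Fisher information. Its total variation error is at most $C\delta^{-1}(\log n)^2(\|f-f_0\|_{\mathcal H}+1/n)$, where $f_0$ is an initial guess. The bound is dimension-free and uniform over all rules that generate covariates from the past, so it needs no stationarity, ergodicity or mixing. Under a source condition, a polylogarithmic number of preliminary observations makes both $\delta$ and the error vanish. The dependence on $\|f-f_0\|_{\mathcal H}$ and the resulting smoothness threshold are sharp.

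## 1 Introduction

This paper compares conditional density estimation (CDE) with Gaussian regression when the data are dependent. The general regularisation scheme (GRS) estimates a function by inverting a kernel operator on a reproducing kernel Hilbert space (RKHS), see Bauer et al. (2007). Germain (2026) placed regression, density, density ratio and conditional density estimation in one such framework, proved a common rate for independent data, and tested the estimator on time series. That work suggests two questions. Are these problems statistically the same, beyond sharing an estimator? If they are, how much dependence can the identification tolerate?

For independent data, the first question belongs to Le Cam's theory of equivalent experiments. Equivalence with Gaussian white noise was proved for regression by Brown and Low (1996) and Grama and Nussbaum (1998), and for univariate densities by Nussbaum (1996) and Brown et al. (2004). Ray and Schmidt-Hieber (2018) obtained sharp rates, and Brown and Zhang (1998) showed that smoothness $1/2$ does not suffice. Multivariate Gaussian regression is treated by Reiß (2008) and Jirak et al. (2026).

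For dependent data, the closest results are of two kinds. Nonparametric equivalences are known for particular models: ergodic autoregression (Grama and Neumann, 2006), ergodic diffusions (Dalalyan and Reiß, 2007) and a null recurrent scalar diffusion (Delattre and Hoffmann, 2002). They use the long-run behaviour of the process. Gaussian representations are also known for non-ergodic time series (Jeganathan, 1995) and for adaptive experiments (Hirano and Porter, 2023; Kuang and Wager, 2024; Adusumilli, 2025). These are limit theorems on contiguous neighbourhoods, whose radius is typically $n^{-1/2}$. To our knowledge, no earlier comparison is uniform both over a nonparametric class and over the dependence structure.

Section 2 describes the framework and states the main theorem. Section 3 applies it to time series and sequential decisions, and gives a lower bound. All proofs are in Appendix A.

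In summary, we (i) construct causal maps in both directions between CDE and Gaussian white noise, valid for every covariate process, (ii) deduce a Gaussian representation of nonparametric time series without mixing, and (iii) show that the RKHS norm is the right measure of the cost. The results lose a vanishing fraction $\delta$ of the information, which the classical equivalences for independent data do not.

## 2 Causal comparison of experiments

### 2.1 A general framework

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and let $\nu_x$ be a known Markov kernel from $\mathcal X$ to $\mathcal Y$. It plays the role of the auxiliary law of Germain (2026), but may depend on $x$. Let $\mathcal F$ be a set of measurable functions such that $f(x,\cdot)$ is a probability density with respect to $\nu_x$ for every $x$. We assume:

- **(A1)** $c\le f\le 1/c$ for all $f\in\mathcal F$ and some $c\in(0,1]$.
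- **(A2)** $\mathcal H$ is a separable RKHS on $\mathcal X\times\mathcal Y$ with a measurable kernel $k\le\kappa^2$.
- **(A3)** $\|f-f'\|_{\mathcal H}\le R$ for all $f,f'\in\mathcal F$, and $\mathcal F$ is totally bounded for this distance.

An observation $O$ at the covariate $x$ comes from one of two settings:

- **(S)** $O=Y$, drawn from $f(x,y)\nu_x(dy)$.
- **(G$_\tau$)** $O(g)=2\sqrt\tau\int g\sqrt{f(x,\cdot)}\,d\nu_x+W(g)$, where $W$ is a standard Gaussian white noise on $L^2(\nu_x)$.

In the second setting we identify $O$ with its values on the indicators of a countable generating algebra. Setting (G$_\tau$) has $\tau$ times the Fisher information of Setting (S).

A *design* is any sequence of Markov kernels that draws $X_i$ given $(X_l,O_l)_{l<i}$. Given $X_i$ and the past, $O_i$ is a fresh observation at $X_i$. We put no restriction on the design.

#### 2.1.1 Independent data

Independent covariates give the usual CDE model, and a two-point set $\mathcal Y$ gives binary regression. A one-point set $\mathcal X$ gives the estimation of a density, or of a density ratio with known denominator.

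#### 2.1.2 Time series

The choice $X_i=(Y_{i-1},\dots,Y_{i-d})$ gives a Markov chain of order $d$. The baseline $\nu_x$ may be a random walk or an explosive autoregression, so the chain need not be recurrent. Taking $X_i$ to contain the time and the whole past gives non-stationary processes with infinite memory.

#### 2.1.3 Adaptive sampling

If $X_i$ contains an action chosen by the statistician, the framework covers active learning, contextual bandits and controlled Markov processes.

### 2.2 Converters

**Definition 2.1.** A *converter* from a source setting to a target setting is a sequence of Markov kernels, with a private state, that depends neither on $f$ nor on the design. At time $i$ it receives $X_i$ and a source observation $O_i$ at $X_i$, and returns $O_i'$. It is run with a design for the target, which draws $X_i$ given $(X_l,O'_l)_{l<i}$. Its error $\mathrm{err}_n(f)$ is the supremum over designs of the total variation distance between the law of $(X_i,O_i')_{i\le n}$ and the law that the same design produces in the target setting.

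A converter must answer before it learns the next covariate. Ours keeps a reserve of Gaussian information, passes each observation through this reserve, and restores the reserve afterwards. Maintaining a Gaussian state online is reminiscent of the discrepancy walk of Liu et al. (2022). We need two notions, both in a finite-dimensional Euclidean space.

A *packet* of precision $V\succeq0$ for the parameter $u$ is a vector with law $\mathcal N^u_V:=\mathcal N(Vu,V)$. The sum of two independent packets is a sufficient statistic, and is a packet whose precision is the sum of the precisions. Packets can therefore be merged and split by kernels that do not depend on $u$.

A *probe* is a law $P$ together with a statistic $\xi=\xi'+\xi''$. Under $P$, the two terms are independent and centred, $\|\xi'\|\le K$, and $\xi''$ is Gaussian with $\mathbb E\|\xi''\|^2\le K^2$. We set $P^u\propto e^{\langle u,\xi\rangle}P$ and $\Omega=\exp(\|\xi\|^2/(16K^2))$. A law $P^*$ equivalent to $P$ is compared with $P^u$ through

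$$
\mathfrak m=\mathbb E_P\Big[\Big(\frac{dP^*}{dP}-\frac{dP^u}{dP}\Big)^2\Omega\Big]+\mathrm{KL}(P^*\|P^u)+\mathrm{KL}(P^u\|P^*).
$$

### 2.3 Asymptotic properties

The main theorem rests on two lemmas. The first takes the place of mixing. It is an operator form of a known bound for online Tikhonov regularisation (Zhdanov and Kalnishkan, 2013).

**Lemma 2.2.** Let $0\preceq\mathcal L_i\preceq\kappa^2I$ be arbitrary, $A_i=\sum_{l\le i}\mathcal L_l$ and $\mu\ge1$. For every $n$,

$$
\sum_{i=1}^n\mu^2(A_{i-1}+\mu I)^{-1}\mathcal L_i(A_{i-1}+\mu I)^{-1}\preceq(1+\kappa^2)\,\mu A_n(A_n+\mu I)^{-1}.
$$

The second lemma exchanges two probes with the same covariance. It takes an *entry* $(Z,O)$, made of a reserve and an observation, to an *exit* $(Z',O',T)$, made of a smaller reserve, a new observation and a discarded packet.

**Lemma 2.3.** Let $P_0,P_1$ be probes whose statistics, both denoted by $\xi$, have covariance $\Sigma$. Let $J\ge1$ and let $\Pi_0=I,\Pi_1,\dots,\Pi_J,\Pi_{J+1}=0$ be symmetric with norm at most one. Suppose that $\Lambda\succeq32K^2I$ and that $\Gamma\succeq\alpha\Pi_j\Sigma\Pi_j$ for all $j$, where $\alpha\in(0,1]$.

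There are two kernels, depending only on these data, that generate a random element containing $(Z,O,Z',O',T)$, one from the entry and one from the exit, with the following property. Let $\|u\|\le R$ and let $P_0^*,P_1^*$ be equivalent to $P_0,P_1$. Let $\mathsf F$ be the law generated from the entry law $\mathcal N^u_{\Lambda+2\Gamma}\otimes P_1^*$, and $\mathsf B$ the law generated from the exit law $\mathcal N^u_\Lambda\otimes P_0^*\otimes\mathcal N^u_{2\Gamma}$. Then there is a law $\mathsf Q$ under which

$$
Z\sim\mathcal N^u_{\Lambda+2\Gamma},\qquad (Z',O')\sim\mathcal N^u_\Lambda\otimes P_0^*,
$$

and

$$
\mathrm{KL}(\mathsf Q\|\mathsf F)+\mathrm{KL}(\mathsf Q\|\mathsf B)\le\frac{C(K,R)}{\alpha}\Big(J\sum_{j=0}^Je_j+\mathfrak m_0+\mathfrak m_1\Big).\tag{1}
$$

Here $\xi_j=\Pi_j\xi$, $b_j=\langle u,\xi_j\rangle$, $\mathbb E_0$ and $\mathbb E_1$ are the expectations under $P_0$ and $P_1$, and

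$$
e_j=(\mathbb E_0+\mathbb E_1)\Big[(b_j-b_{j+1})^2\sum_{l\in\{j,j+1\}}\big(\langle\xi_l,\Lambda^{-1}\xi_l\rangle+b_l^2\big)\,\Omega\Big].
$$

The reserve is exactly Gaussian under $\mathsf Q$, before and after the exchange. The costs (1) of successive exchanges therefore add up in relative entropy.

**Theorem 2.4.** Let (A1) to (A3) hold, and let $f_0\in\mathcal F$, $n\ge2$ and $\delta\in(0,1/2]$. There is a converter from (G$_{1+\delta}$) to (S), and a converter from (S) to (G$_{1-\delta}$), such that for all $f\in\mathcal F$

$$
\mathrm{err}_n(f)\le\eta_n(f):=C\,\frac{(\log n)^2}{\delta}\Big(\|f-f_0\|_{\mathcal H}+\frac1n\Big).
$$

The constant $C$ depends only on $c$, $\kappa$ and $R$.

**Remark 2.5.** The error vanishes on RKHS balls of radius $o(\delta/\log^2n)$, which are far larger than contiguous neighbourhoods. The bound involves neither the dimension of the data nor the eigenvalues of the kernel operator. Total boundedness is used only to reduce the proof to finite dimension.

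## 3 Conditional density estimation

### 3.1 Time series

Fix a design for (S) that does not depend on $f$, for instance any of those in Section 2.1.2. Let $\mathcal T$ be the experiment that observes the trajectory $(X_i,Y_i)_{i\le n}$. Let $\mathcal T^+$ observe in addition $\sqrt{\delta/c}\,f(X_i,\cdot)$ in independent standard white noises on $L^2(\nu_{X_i})$. These extra data carry at most $\delta/c^2$ times the Fisher information of the trajectory.

**Theorem 3.1.** Under the assumptions of Theorem 2.4, there is a design for (G$_{1+\delta}$), not depending on $f$, whose experiment $\mathcal G$ satisfies the following. There are Markov kernels from $\mathcal G$ to $\mathcal T$ and from $\mathcal T^+$ to $\mathcal G$ that leave the covariates unchanged, do not depend on $f$, and have total variation error at most $\eta_n(f)$ for every $f\in\mathcal F$.

Up to a term free of $f$, the log-likelihood of $\mathcal G$ is exactly $2\sqrt{1+\delta}\sum_iO_i(\sqrt{f(X_i,\cdot)})$. Every time series in our framework is thus approximately a Gaussian regression on $2\sqrt f$ with a predictable design.

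### 3.2 Source conditions and sequential decisions

The initial guess can be learnt from a small preliminary sample. Let $P_X$ be a law on $\mathcal X$, and let $\mathcal L$ be the kernel operator of $k$ under $P_X(dx)\nu_x(dy)$. We use the Hölder source condition of the GRS:

- **(A4)** There are $r,R'>0$ such that each difference of two elements of $\mathcal F$ equals $\mathcal L^rv$ with $\|v\|_{\mathcal H}\le R'$.

The law $P_X$ concerns only the preliminary sample. It need not be related to the covariates that follow.

**Corollary 3.2.** Let (A1) to (A4) hold. Give the converter $m\le n$ preliminary source observations at independent covariates drawn from $P_X$. Then both conversions of Theorem 2.4 can be carried out without an initial guess, with

$$
\sup_{f\in\mathcal F}\mathrm{err}_n(f)\le C(c,\kappa,R,R',r)\,\frac{(\log n)^2}{\delta}\,m^{-\frac r{2r+2}}.\tag{2}
$$

Consider any loss with values in $[0,1]$ that depends on $f$, the covariates and a final decision. For every strategy in the target setting, that is, a design and a decision rule, there is a strategy in the source setting whose risk differs by at most (2) at every $f$.

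The exponent in (2) is the RKHS rate of the GRS estimator in Germain (2026, Theorem 2.4). Taking $m=\lceil(\log n)^a\rceil$ with $a>4+4/r$ lets $\delta$ and the error tend to zero together. Upper and lower bounds on risks then pass between CDE and its Gaussian version, with a noise level changed by a factor $1+o(1)$.

### 3.3 A lower bound

The next result adapts the argument of Brown and Zhang (1998).

**Proposition 3.3.** There is an absolute constant $c_0>0$ with the following property. For all $n$ and $\varepsilon\in(0,1/4]$, there is a model with $\kappa=R=1$, $c=1/2$ and $\sup_f\|f-f_0\|_{\mathcal H}=\varepsilon$ in which every converter from (G$_{1+\delta}$) to (S), with $\delta\le1/2$, has $\sup_f\mathrm{err}_n(f)\ge c_0\varepsilon$.

**Remark 3.4.** Consider binary regression on $[0,1]^d$ over a Hölder ball of smoothness $s$, under (A1).

If $s>d/2$, choose $d/2<s'<s''<s$ and use the Sobolev space $H^{s'}$, whose kernel is bounded. The class is bounded in $H^{s''}$. The proof of Corollary 3.2, with uniform $P_X$ and interpolation between $L^2$ and $H^{s''}$, gives (2) with another positive exponent. The same argument applies to continuous responses on a cube, with $d$ the total dimension.

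If $s=d/2$, the model of Proposition 3.3 fits in the Hölder ball for a fixed small $\varepsilon$, using $n$ disjoint bumps of height $\varepsilon/\sqrt n$. A preliminary sample of size $o(n)$ is then within relative entropy $o(1)$ of a law free of $f$, so the error does not vanish. The threshold $s>d/2$ is therefore exact.

## 4 Conclusion

Conditional density estimation and Gaussian regression can simulate each other, observation by observation, under a bounded kernel, a source condition and two-sided bounds on the density. The dependence between observations plays no role, because the only property of the covariates that the proof uses is the deterministic inequality of Lemma 2.2. We make no claim that the converters are computationally efficient. It remains open whether $\delta$ can be taken to be zero for all designs, and whether the logarithmic factor can be removed.

## A Proofs

The symbol $\lesssim$ hides constants with the dependence allowed in the statement being proved. All constructions are Borel in their arguments, so conditional laws can be chosen as Markov kernels. We use two known facts.

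**(F1)** (Trevisan, 2016, Theorem 2.5.) Suppose that weakly continuous probability densities $q_t$ solve $\partial_tq_t=\frac12\mathrm{tr}(\Gamma\nabla^2q_t)-\mathrm{div}(a_tq_t)$ on a bounded interval, with $\iint\|a_t\|q_t<\infty$. Then $d\Xi_t=a_t(\Xi_t)dt+\Gamma^{1/2}dB_t$ has a weak solution with marginals $q_t$. Our drifts are locally Lipschitz in space, uniformly in time, so this solution is the unique strong one.

**(F2)** (Lehec, 2013, Proposition 1.) If $B$ is a Brownian motion and $a$ is an adapted drift, the law of $B+\int_0^\cdot a_s\,ds$ has relative entropy at most $\frac12\mathbb E\int\|a_s\|^2ds$ with respect to Wiener measure.

### Proof of Lemma 2.2

Put $V_i=A_i+\mu I$ and $M=V_{i-1}^{-1/2}\mathcal L_iV_{i-1}^{-1/2}$, so that $0\preceq M\preceq\kappa^2I$. Then

$$
V_{i-1}^{-1}-V_i^{-1}=V_{i-1}^{-1/2}M(I+M)^{-1}V_{i-1}^{-1/2}\succeq(1+\kappa^2)^{-1}V_{i-1}^{-1}\mathcal L_iV_{i-1}^{-1}.
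$$

Sum over $i$ and use $\mu^2(V_0^{-1}-V_n^{-1})=\mu A_nV_n^{-1}$. ∎

### Proof of Lemma 2.3

We move one law to the other by a flow, as in Moser (1965). The flow is triangular across scales, like the couplings of Brown et al. (2004) and Reiß (2008). Its error is measured in a norm of the type used by Kipnis and Varadhan (1986). We may assume that the right side of (1) is finite.

**Step 1: the kernels.** For $t\in[-1,1]$, let $\Lambda_t=\Lambda+(1+t)\Gamma$ and let $\gamma_t$ be the density of $\mathcal N(0,\Lambda_t)$. Set $\mathbb E_t=\mathbb E_0$ for $t\le0$ and $\mathbb E_t=(1-t)\mathbb E_0+t\mathbb E_1$ for $t\ge0$. Let $p_t(z)=\mathbb E_t\gamma_t(z-\xi)$.

Write $\partial_y$ for the derivative in $z$ in the direction $y$. Put $\Phi_t=0$ for $t<0$. For $t\ge0$, put

$$
\Phi_t(z)=\sum_{j=0}^J\ \sum_{j\le l\le l'\le j+1}\int_0^1\frac{(1-s)^2}2(\mathbb E_1-\mathbb E_0)\big[(\xi_j-\xi_{j+1})\,\partial_{\xi_l}\partial_{\xi_{l'}}\gamma_t(z-s\xi)\big]ds.
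$$

Taking the divergence replaces $\xi_j-\xi_{j+1}$ by $\partial_{\xi_j}-\partial_{\xi_{j+1}}$. The inner sum becomes $\partial_{\xi_j}^3-\partial_{\xi_{j+1}}^3$, and the outer sum telescopes to $\partial_\xi^3$. The probes have the same first two moments, so Taylor's formula gives $\mathrm{div}\,\Phi_t=(\mathbb E_0-\mathbb E_1)\gamma_t(\cdot-\xi)$ for $t\ge0$. Hence, with $v_t=\Phi_t/p_t$,

$$
\partial_tp_t=\tfrac12\mathrm{tr}(\Gamma\nabla^2p_t)-\mathrm{div}(v_tp_t).\tag{3}
$$

Define a law $\mathsf N$ as follows. Draw $(Z',O')\sim\mathcal N(0,\Lambda)\otimes P_0$. Independently, draw a Brownian motion $(T_t)_{t\in[-1,1]}$ started at zero, with covariance $\Gamma$ per unit time, and set $T=T_1$. Solve

$$
\Xi_t=Z'+\xi(O')+\int_{-1}^tv_s(\Xi_s)\,ds+T_t.\tag{4}
$$

By (3) and (F1), $\Xi_t$ has density $p_t$. Finally, draw $(Z,O)$ from $\mathcal N(0,\Lambda_1)\otimes P_1$ conditioned on $Z+\xi(O)=\Xi_1$. The entry then has law $\mathcal N(0,\Lambda_1)\otimes P_1$. The two kernels are the conditional laws of $\mathsf N$ given the entry and given the exit.

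**Step 2: the marginals under $\mathsf Q$.** For fixed $t$, let $g$ be the density of $\mathcal N^u_{\Lambda_t}$ and let $g_y=g(\cdot-y)$. Put $M_t=\mathbb E_te^{b_0}$, so that $1\le M_t\lesssim1$, and

$$
p_t^u(z)=M_t^{-1}e^{\langle u,z\rangle-\langle u,\Lambda_tu\rangle/2}p_t(z)=M_t^{-1}\mathbb E_t[e^{b_0}g_\xi(z)].
$$

Write $|y|_*^2=\langle y,\Lambda^{-1}y\rangle$. Since $\xi$ is centred, Jensen's inequality gives $p_t\ge\gamma_t\exp(-\mathbb E_t|\xi|_*^2/2)$. Therefore $p^u_t\gtrsim g$.

Let $\rho^*=dP_0^*/dP_0$, $\rho^u=dP_0^u/dP_0$ and $\chi_t=(1+t)^2$. Define

$$
q_t=(1-\chi_t)\,\mathbb E_0[\rho^*g_\xi]+\chi_tp_t^u\quad(t<0),\qquad q_t=p^u_t\quad(t\ge0).
$$

Set $|y|_\Gamma=\sup\{\langle a,y\rangle:\langle a,\Gamma a\rangle\le1\}$. If this is finite, then $y=\Gamma^{1/2}a$ for some $a$ with $\|a\|=|y|_\Gamma$. We will find vector fields $\Psi_t$ such that

$$
\partial_tq_t=\tfrac12\mathrm{tr}(\Gamma\nabla^2q_t)-\mathrm{div}\big((v_t+\Gamma u)q_t\big)+\mathrm{div}\,\Psi_t,\tag{5}
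$$

$$
\int\frac{|\Psi_t|_\Gamma^2}{q_t}\lesssim\frac1\alpha\Big(J\sum_je_j+\mathfrak m_0\Big).\tag{6}
$$

We use three elementary facts. For any random function $H(z)$, the Cauchy–Schwarz inequality and $\Gamma\succeq\alpha\,\mathrm{Cov}(\xi_l)$ give, under either probe,

$$
\int\frac{|\mathbb E[\xi_lH]|_\Gamma^2}{g}\le\frac1\alpha\,\mathbb E\int\frac{H^2}g.\tag{7}
$$

Gaussian integration and $\Lambda_t\succeq\Lambda$ give

$$
\int\frac{g_y^2}g\le e^{|y|_*^2},\qquad\int\frac{(\partial_\beta g_y)^2}g\le|\beta|_*^2(1+|y|_*^2)e^{|y|_*^2}.\tag{8}
$$

Finally,

$$
g_{s\xi}=g-\mathrm{div}\Big(\xi\int_0^sg_{s'\xi}\,ds'\Big).\tag{9}
$$

Since $|\xi|_*^2\le\|\xi\|^2/(32K^2)$, the product of $e^{|\xi|_*^2+2|b_0|}$ with any fixed polynomial in $\|\xi\|$ is $\lesssim\Omega$.

**Step 3: construction of $\Psi_t$.** Let $t<0$. Since $\mathbb E_0[\rho^u-\rho^*]=0$, identity (9) shows that (5) holds with

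$$
\Psi_t=-\chi_t'\,\mathbb E_0\Big[(\rho^u-\rho^*)\,\xi\int_0^1g_{s\xi}\,ds\Big].
$$

We have $q_t\gtrsim\chi_tg$ and $(\chi_t')^2=4\chi_t$. Thus (7) and (8) bound the left side of (6) by a constant times $\mathfrak m_0/\alpha$.

Let $t\ge0$. Multiplying (3) by the tilt shows that (5) holds provided that

$$
\mathrm{div}\,\Psi_t=(\langle u,v_t\rangle-c_t)\,p_t^u,\qquad c_t:=\frac{d}{dt}\log M_t=\int\langle u,v_t\rangle p_t^u.\tag{10}
$$

The last equality follows from the formula for $\mathrm{div}\,\Phi_t$ by integration by parts. By the definition of $\Phi_t$,

$$
\langle u,v_t\rangle p^u_t=\frac1{M_t}\sum_{j,l,l'}\int_0^1\frac{(1-s)^2}2(\mathbb E_1-\mathbb E_0)\big[(b_j-b_{j+1})e^{sb_0}(\partial_{\xi_l}-b_l)(\partial_{\xi_{l'}}-b_{l'})g_{s\xi}\big]ds.
$$

By (9), the factor $(\partial_{\xi_l}-b_l)(\partial_{\xi_{l'}}-b_{l'})g_{s\xi}$ equals

$$
\mathrm{div}\Big(\xi_l\,(\partial_{\xi_{l'}}-b_{l'})g_{s\xi}-\xi_{l'}\,b_l\,g_{s\xi}-\xi\,b_lb_{l'}\int_0^sg_{s'\xi}\,ds'\Big)+b_lb_{l'}\,g.
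$$

Substitution gives $\langle u,v_t\rangle p_t^u=\mathrm{div}\,\Psi_t'+c_t'g$ for a field $\Psi_t'$ and a constant $c'_t$. Integrating in $z$ shows that $c_t'=c_t$.

Apply (7) and (8) to each term of $\Psi_t'$, using $|b_{l'}|\le R\|\xi\|$ in the products $b_lb_{l'}$. The terms with index $j$ have squared norm $\lesssim e_j/\alpha$. They contribute $\lesssim\sqrt{e_j}$ to $|c_t'|$. Consequently

$$
\int\frac{|\Psi_t'|^2_\Gamma}{g}\lesssim\frac J\alpha\sum_je_j,\qquad c_t^2\lesssim J\sum_je_j.
$$

By (9) again, $g-p^u_t=\mathrm{div}\,\Psi_t''$ with $\Psi_t''=M_t^{-1}\mathbb E_t[\xi e^{b_0}\int_0^1g_{s\xi}ds]$, and $\int|\Psi_t''|_\Gamma^2/g\lesssim1/\alpha$. The field $\Psi_t=\Psi_t'+c_t\Psi_t''$ satisfies (10) and (6).

**Step 4: relative entropies.** Define $\mathsf Q$ in the same way as $\mathsf N$, with two changes. Draw $(Z',O')$ from $\mathcal N_\Lambda^u\otimes P_0^*$, and drive (4) by

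$$
dT_t=\Big(\Gamma u-\frac{\Psi_t}{q_t}(\Xi_t)\Big)dt+\Gamma^{1/2}dB_t.
$$

By (5) and (F1), $\Xi_t$ has density $q_t$. The integrability required in (F1) follows from (6) and the Gaussian tails of $\Phi_t$. Tilting does not change the conditional law of $(Z,O)$ given $Z+\xi(O)$. So $(Z,O)\sim\mathcal N^u_{\Lambda_1}\otimes P_1^u$, and $\mathsf Q$ has the required marginals.

Under $\mathsf B$, the pair $(Z',O')$ has the same law as under $\mathsf Q$, and $(T_t)$ is an independent Brownian motion with drift $\Gamma u$. The other variables are generated from these in the same way under both laws. By (F2), applied conditionally on $(Z',O')$,

$$
\mathrm{KL}(\mathsf Q\|\mathsf B)\le\frac12\int_{-1}^1\!\int\frac{|\Psi_t|_\Gamma^2}{q_t}\,dz\,dt.
$$

Let $\mathsf F^u$ and $\mathsf B^u$ be defined like $\mathsf F$ and $\mathsf B$, with $P_1^u,P_0^u$ in place of $P_1^*,P_0^*$. Their densities with respect to $\mathsf N$ are

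$$
M_1^{-1}e^{\langle u,\Xi_1\rangle-\langle u,\Lambda_1u\rangle/2}\qquad\text{and}\qquad M_0^{-1}e^{\langle u,\Xi_{-1}+T\rangle-\langle u,\Lambda_1u\rangle/2}.
$$

By (4), $\log(d\mathsf F^u/d\mathsf B^u)=\int_0^1(\langle u,v_t(\Xi_t)\rangle-c_t)\,dt$. This has mean zero under $\mathsf Q$, by (10). Passing from $\mathsf B$ to $\mathsf B^u$, then to $\mathsf F^u$ and to $\mathsf F$, we obtain

$$
\mathrm{KL}(\mathsf Q\|\mathsf F)=\mathrm{KL}(\mathsf Q\|\mathsf B)+\mathrm{KL}(P_0^*\|P_0^u)+\mathrm{KL}(P_1^u\|P_1^*).
$$

Together with (6), this proves (1). ∎

### Proof of Theorem 2.4

We treat both directions together. In each, the Fisher information of the source exceeds that of the target by $\delta$ times that of (S).

**Step 1: reduction and notation.** Replace $\mathcal F$ by a finite $n^{-2}$-net containing $f_0$. Moving $f$ to the net changes the law of each observation by $\lesssim n^{-2}$ in total variation, uniformly in $x$. It therefore changes the error by $\lesssim1/n$.

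Let $\mathcal H_0$ be the finite-dimensional span of $\mathcal F-f_0$. Let $\varphi(x,y)$ be the projection of $k(\cdot,(x,y))$ on $\mathcal H_0$. Then $h(x,y)=\langle h,\varphi(x,y)\rangle$ for $h\in\mathcal H_0$, $\|\varphi\|\le\kappa$, and $\int\varphi(x,\cdot)\,d\nu_x=0$.

Put $\theta=f-f_0$, $J=\lceil\log_2n\rceil$ and $p=4J$. At time $i$, integrals and norms $\|\cdot\|_p$ of functions refer to their restriction to $x=X_i$ and to the measure $\nu_{X_i}$. Define

$$
\mathcal L_i=\int\varphi\varphi^\top,\qquad A_i=\sum_{l\le i}\mathcal L_l,\qquad\Pi_j=A_{i-1}(A_{i-1}+2^jI)^{-1}\quad(1\le j\le J).
$$

Let $\Pi_0=I$, $\Pi_{J+1}=0$ and $D_j=\Pi_j-\Pi_{j+1}$. These operators depend on $i$. For a small constant $c_1>0$, set

$$
\Gamma_i=\frac{c_1\delta}{J+1}\sum_{j=0}^J\Pi_j\mathcal L_i\Pi_j,\qquad N_i(h)=\sum_{j=0}^J2^{-j}\|D_jh\|_2^2.
$$

For $1\le j\le J$, Lemma 2.2 bounds the sum of $(I-\Pi_j)\mathcal L_l(I-\Pi_j)$ over the times $l\le i$ both by $(1+\kappa^2)A_i$ and by $(1+\kappa^2)2^jI$. The same bounds are trivial for $j=0$. They hold for $j=J+1$ because $A_n\preceq\kappa^22^JI$. Thus, for every sequence of covariates,

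$$
\sum_{l\le i}\Gamma_l\preceq(4+2\kappa^2)\,c_1\delta A_i,\qquad\sum_{i\le n}N_i(\theta)\lesssim J\|\theta\|_{\mathcal H}^2.\tag{11}
$$

**Step 2: the converter.** Packets refer to the parameter $\theta$. Before time $i$, the converter holds a reserve $Z_{i-1}$ of nominal precision $\Lambda_{i-1}$, and vectors $\zeta_l$, $l<i$, of nominal precisions $c_1\delta\mathcal L_l$.

It starts with $\Lambda_0=\lambda I$, for a large constant $\lambda$, and draws $Z_0\sim\mathcal N(0,\lambda I)$. In the analysis we take $Z_0\sim\mathcal N^\theta_{\lambda I}$ instead, at a cost of at most $\sqrt\lambda\|\theta\|_{\mathcal H}$ in total variation. Time $i$ has three stages.

*(a) Pilot.* Compute the Tikhonov estimators

$$
\hat\theta_j=(c_1\delta)^{-1}(A_{i-1}+2^jI)^{-1}\sum_{l<i}\zeta_l.
$$

In the spirit of Lepski et al. (1997), call $f'\in\mathcal F$ *admissible* if

$$
\|\Pi_j(f'-f_0)-\hat\theta_j\|_p\le e\kappa\sqrt{\frac{p}{c_1\delta2^j}}\qquad(1\le j\le J).
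$$

Let $\tilde f$ minimise $N_i(f'-f_0)$ among the admissible $f'$, with $\tilde f=f_0$ if there is none. Put $\Sigma_i=\int\varphi\varphi^\top/\tilde f$, so that $c\mathcal L_i\preceq\Sigma_i\preceq\mathcal L_i/c$.

*(b) Exchange.* Under $\tilde f$, an observation in (S) is a probe with statistic $\varphi(X_i,Y)/\tilde f(X_i,Y)$ and covariance $\Sigma_i$. An observation in (G$_\tau$) is a probe with statistic $\sqrt\tau\,\tilde W(\varphi/\tilde f^{1/2})$ and covariance $\tau\Sigma_i$, where $\tilde W$ is the observation minus its mean under $\tilde f$.

Let $P_1$ be the source probe. Let $P_0$ be the product of the target probe and $\mathcal N(0,\delta\Sigma_i)$, with this Gaussian vector added to the statistic. The two probes have the same covariance, and we may take $K=2\kappa/c$.

Put $u=f-\tilde f$. A packet of precision $V$ for $\theta$ becomes one for $u$ after subtracting the known vector $V(\tilde f-f_0)$. We make this shift and its inverse implicitly. Apply the first kernel of Lemma 2.3 to $(Z_{i-1},O_i)$, with

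$$
\Lambda=\Lambda_{i-1}-2\Gamma_i,\qquad\Gamma=\Gamma_i,\qquad\alpha\asymp\delta/J.
$$

It returns a reserve, the output $O_i'$, a vector of nominal precision $\delta\Sigma_i$, and a discarded vector.

*(c) Update.* Add the vector of nominal precision $\delta\Sigma_i$ to the reserve. Split the sum into $\zeta_i$ and $Z_i$, so that

$$
\Lambda_i=\Lambda_{i-1}+\delta\Sigma_i-2\Gamma_i-c_1\delta\mathcal L_i.\tag{12}
$$

For $c_1$ small enough, (11) gives $\Lambda_i\succeq\lambda I+\frac12c\delta A_i$. Also $\|\Gamma_i\|\le\kappa^2$. For $\lambda$ large enough, the matrix used in (b) therefore satisfies

$$
\Lambda\succeq32K^2I+\tfrac12c\delta A_{i-1},\qquad\text{and hence}\qquad\|\Pi_j\Lambda^{-1}\Pi_j\|\lesssim\frac1{\delta2^j}.\tag{13}
$$

So the converter is well defined, and it does not use $f$.

**Step 3: an exact comparison process.** In Lemma 2.3, let $P_1^*$ be the law of the source observation under $f$. Let $P_0^*$ be the product of the law of the target observation under $f$ and $\mathcal N^u_{\delta\Sigma_i}$.

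Append stage (c) to the three laws given by the lemma. This yields laws $\mathsf F_i,\mathsf B_i,\mathsf Q_i$ for the collection $\omega_i$ of all variables used in (b) and (c), with unchanged relative entropies. They depend on the past only through $X_i$ and the record $\mathcal R_{i-1}=(X_l,O_l',\zeta_l)_{l<i}$.

Fix a design. The converter generates a law $\mathbf F$ by drawing $\omega_i$ from $\mathsf F_i(\cdot\mid Z_{i-1})$ at each time. Define $\mathbf Q$ in the same way, using $\mathsf Q_i(\cdot\mid Z_{i-1})$.

We claim that under $\mathbf Q$, given $(\mathcal R_{i-1},X_i)$, the reserve $Z_{i-1}$ has law $\mathcal N^\theta_{\Lambda_{i-1}}$. This holds for $i=1$. If it holds at time $i$, then $\omega_i$ has conditional law $\mathsf Q_i$. Hence $Z_i$, $O_i'$ and $\zeta_i$ are conditionally independent, with laws $\mathcal N^\theta_{\Lambda_i}$, the target law under $f$, and $\mathcal N^\theta_{c_1\delta\mathcal L_i}$. Since $X_{i+1}$ is drawn from the record, the claim holds at time $i+1$.

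This has three consequences:

1. Under $\mathbf Q$, the sequence $(X_i,O_i')_{i\le n}$ has exactly the target law.
2. Given this sequence, the $\zeta_i$ are independent packets, because neither the design nor the target law uses them.
3. By the chain rule,

$$
\mathrm{KL}(\mathbf Q\|\mathbf F)=\sum_{i\le n}\mathbb E_{\mathbf Q}\,\mathrm{KL}(\mathsf Q_i\|\mathsf F_i).\tag{14}
$$

**Step 4: the cost of one exchange.** By the second consequence, $(\hat\theta_j-\Pi_j\theta)(X_i,y)$ is conditionally a centred Gaussian variable with variance at most $\kappa^2/(c_1\delta2^j)$. Apply Markov's inequality to the $p$th power of its $L^p$ norm. It follows that $f$ is admissible at time $i$, except with probability at most $Je^{-p}\le n^{-3}$.

Suppose that $f$ is admissible, and put $\sigma_j^2=J/(\delta2^j)$. The choice of $\tilde f$ gives

$$
N_i(u)\le4N_i(\theta),\qquad\|\Pi_ju\|_p\lesssim\sigma_j\quad(0\le j\le J+1).\tag{15}
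$$

For $j=0$ we used $|u|\le\kappa R$.

On any probability space, if $|G|\lesssim1$ and $\|H\|_{p}\le\sigma$, Hölder's inequality gives

$$
\mathbb E[G^2H^2]\lesssim\sigma^2(\mathbb EG^2)^{1-2/p}\lesssim\sigma^2(\mathbb EG^2+n^{-3}),\tag{16}
$$

because $n^{6/p}\lesssim1$.

Write the integrand of $e_j$ as $G^2H^2\Omega$, with $G=b_j-b_{j+1}$. Let $G',H'$ and $G'',H''$ be the same quantities computed from the bounded part $\xi'$ and the Gaussian part $\xi''$. Then

$$
G^2H^2\Omega\lesssim(G'^2+G''^2)(H'^2+H''^2)\,\Omega'',\qquad\Omega''=e^{\|\xi''\|^2/(8K^2)},
$$

and $\mathbb E\,\Omega''^2\le\sqrt2$. By (13), (15) and the equivalence of Gaussian moments,

$$
|G'|\lesssim1,\qquad\|G'\|_2+\|G''\|_8\lesssim\|D_ju\|_2,\qquad\|H'\|_p+\|H''\|_8\lesssim\sigma_j.
$$

The two parts are independent. We use (16) for $G'^2H'^2$ and Hölder's inequality for the other three products, and find

$$
e_j\lesssim\sigma_j^2\big(\|D_ju\|_2^2+n^{-3}\big),\qquad\sum_je_j\lesssim\frac J\delta\big(N_i(\theta)+n^{-3}\big).\tag{17}
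$$

Next we show that $\mathfrak m_0+\mathfrak m_1\lesssim\int u^4$.

- In (S), the two likelihood ratios are $1+u/\tilde f$ and $e^{u/\tilde f}/\int e^{u/\tilde f}\tilde f$. They are bounded above and below, and differ by $\lesssim u^2+\int u^2$.
- In (G$_\tau$), the two laws are shifts of white noise by $2\sqrt\tau(f^{1/2}-\tilde f^{1/2})$ and $\sqrt\tau\,u/\tilde f^{1/2}$. The shifts are bounded and differ by $\lesssim u^2$. This bounds the relative entropies. It also bounds the first term of $\mathfrak m$, because $h\mapsto e^{W(h)-\|h\|_2^2/2}$ is Lipschitz into $L^4$ on bounded sets.
- The additional packet in $P_0$ is an exact tilt. It multiplies both likelihood ratios by the same independent factor, which has bounded moments.

Since $u^2=\sum_jD_ju\,(\Pi_ju+\Pi_{j+1}u)$ pointwise, (15) and (16) give

$$
\int u^4\lesssim J\sum_j\sigma_j^2\big(\|D_ju\|_2^2+n^{-3}\big)\lesssim\frac{J^2}\delta\big(N_i(\theta)+n^{-3}\big).\tag{18}
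$$

**Step 5: summation.** By (1), (17) and (18), the cost at time $i$ is $\lesssim J^3\delta^{-2}(N_i(\theta)+n^{-3})$ when $f$ is admissible. Otherwise $e_j,\mathfrak m_0,\mathfrak m_1\lesssim1$, and the cost is $\lesssim J^3/\delta$. Using (11), we obtain

$$
\sum_{i\le n}\mathbb E_{\mathbf Q}\big[\mathrm{KL}(\mathsf Q_i\|\mathsf F_i)+\mathrm{KL}(\mathsf Q_i\|\mathsf B_i)\big]\lesssim\frac{J^4}{\delta^2}\big(\|\theta\|_{\mathcal H}^2+n^{-2}\big).\tag{19}
$$

This bound does not depend on the design. The theorem follows from (14) and Pinsker's inequality. ∎

### Proof of Theorem 3.1

We keep the notation of the preceding proof, and enlarge $C$ if necessary. The reduction to a finite net also applies to $\mathcal T^+$.

Run the converter from (G$_{1+\delta}$) to (S) with the given design, and let $\mathcal G$ observe $(X_i,O_i)_{i\le n}$. The joint law depends on $f$ only through the likelihoods of the $O_i$ given the $X_i$. Therefore the conditional law of $X_i$ given $(X_l,O_l)_{l<i}$ is free of $f$, and defines a design. The conditional law of the outputs given $(X_i,O_i)_{i\le n}$ is also free of $f$. By Theorem 2.4, it is the required kernel from $\mathcal G$ to $\mathcal T$.

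For the other kernel, we reverse the converter. Under $\mathbf Q$, the variables after time $i$ depend on the past only through $(\mathcal R_i,Z_i)$. So $\mathbf Q$ can be generated by first drawing $(\mathcal R_n,Z_n)$, and then drawing $\omega_i$ from $\mathsf Q_i(\cdot\mid Z_i,O_i',\zeta_i)$ for $i=n,\dots,1$.

Define $\mathbf B$ in the same way, using $\mathsf B_i(\cdot\mid Z_i,O_i',\zeta_i)$. The laws $\mathsf B_i$ and $\mathsf Q_i$ agree on $(Z_i,O_i',\zeta_i)$, so the chain rule gives

$$
\mathrm{KL}(\mathbf Q\|\mathbf B)=\sum_i\mathbb E_{\mathbf Q}\,\mathrm{KL}(\mathsf Q_i\|\mathsf B_i).
$$

By (19) and Pinsker's inequality, $\mathbf B$ and $\mathbf F$ are at total variation distance $\lesssim\eta_n(f)$.

It remains to generate $\mathbf B$ from $\mathcal T^+$. Stage (c) is reversed without knowing $f$, by sufficiency of the sum. Stage (b) is reversed by the second kernel of Lemma 2.3, given an independent packet of precision $2\Gamma_i$. Besides the trajectory, we thus need only these packets, the $\zeta_i$ and $Z_n$. By (12), their total precision is always

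$$
\lambda I+\delta\sum_i\Sigma_i\preceq\lambda I+\frac\delta cA_n.
$$

Given the trajectory, the extra data in $\mathcal T^+$ provide a packet of precision $\delta A_n/c$. To obtain it, subtract their means under $f_0$, evaluate them at $\sqrt{\delta/c}\,\varphi(X_i,\cdot)$ and sum over $i$. Add an independent $\mathcal N(0,\lambda I)$ vector in place of a packet of precision $\lambda I$, at a cost of at most $\sqrt\lambda\|\theta\|_{\mathcal H}$.

Now split off the required packets in the order $i=1,\dots,n$, and $Z_n$ last. Each precision is determined by the trajectory and the earlier $\zeta_l$, and after each split the remainder is conditionally a packet. Running the reversed kernels gives $(X_i,O_i)_{i\le n}$ with the stated error. ∎

### Proof of Corollary 3.2

Here $\|\cdot\|_2$ is the norm of $L^2(P_X(dx)\nu_x(dy))$. The eigenvalues of $\mathcal L$ sum to at most $\kappa^2$, so the $j$th is at most $\kappa^2/j$. By (A4), a translate of $\mathcal F$ lies in an ellipsoid of $L^2$ with semi-axes $\lesssim j^{-r-1/2}$. Thus $\mathcal F$ has a $t$-net $\mathcal F_t\subset\mathcal F$ with $\log|\mathcal F_t|\lesssim t^{-2/(2r+1)}$ (Kolmogorov and Tikhomirov, 1959).

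Let $\hat f$ maximise the preliminary log-likelihood $\ell$ over $\mathcal F_t$. Let $\mathcal A(f')$ be the Hellinger affinity between the laws of one pair $(X,O)$ under $f$ and $f'$. In either setting, (A1) implies that $-\log\mathcal A(f')\gtrsim\|f-f'\|_2^2$, and that the relative entropy of one pair is $\lesssim\|f-f'\|_2^2$.

We use the standard resolvability argument, which goes back to Barron and Cover (1991). Summing over the net gives

$$
\mathbb E\big[e^{(\ell(\hat f)-\ell(f))/2}\mathcal A(\hat f)^{-m}\big]\le|\mathcal F_t|.
$$

Comparing $\hat f$ with the net point closest to $f$ gives $\mathbb E[\ell(f)-\ell(\hat f)]\lesssim mt^2$. By Jensen's inequality,

$$
\mathbb E\|\hat f-f\|_2^2\lesssim t^2+\frac{\log|\mathcal F_t|}m\lesssim m^{-\frac{2r+1}{2r+2}}
$$

for $t^2=m^{-(2r+1)/(2r+2)}$.

Hölder's inequality in the eigenbasis of $\mathcal L$, with (A4), gives $\|\hat f-f\|_{\mathcal H}\lesssim\|\hat f-f\|_2^{2r/(2r+1)}$. Hence $\mathbb E\|\hat f-f\|_{\mathcal H}\lesssim m^{-r/(2r+2)}$. Apply Theorem 2.4 with $f_0=\hat f$, conditionally on the preliminary sample, and average to obtain (2). The statement on risks follows by composing the target strategy with the converter. ∎

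### Proof of Proposition 3.3

Let $\mathcal X=\{1,\dots,n\}$, let $\nu_x$ be uniform on $\{-1,1\}$, and let $k((x,y),(x',y'))=yy'\mathbf 1\{x=x'\}$. Put $h=\varepsilon/\sqrt n$. The class consists of $f_0=1$ and the functions $f_s(x,y)=1+hs_xy$, for $s\in\{-1,1\}^n$. Then $\|f_s-f_0\|_{\mathcal H}=\varepsilon$.

Use the design $X_i=i$ and draw $s$ uniformly. In (S), the number of indices with $Y_i=s_i$ is binomial with parameters $n$ and $\frac12+\frac h2$.

In (G$_\tau$), the $i$th observation is a standard Gaussian vector in $\mathbb R^2$ shifted by $(\sqrt{2\tau(1+hs_i)},\sqrt{2\tau(1-hs_i)})$. Since $\tau\le3/2$ and $h\le1/4$, the Bayes rule guesses $s_i$ correctly with probability at most

$$
\frac12+\sqrt{\frac{\tau}{2\pi}}\big(\sqrt{1+h}-\sqrt{1-h}\big)\le\frac12+0.494\,h.
$$

Given the Gaussian data, the signs are independent. For any converter, the number of indices with $O_i'=s_i$ is therefore stochastically dominated by a binomial variable with parameters $n$ and $\frac12+0.494h$.

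Let $l=\lceil n/2\rceil$. By Stirling's formula,

$$
\frac{d}{dq}\,\mathbb P\big(\mathrm{Bin}(n,q)\ge l\big)=n\binom{n-1}{l-1}q^{l-1}(1-q)^{n-l}\gtrsim\sqrt n
$$

for $\frac12\le q\le\frac12+\frac1{8\sqrt n}$. The probabilities of at least $l$ matches in the two experiments thus differ by $\gtrsim h\sqrt n=\varepsilon$ on average over $s$. The same lower bound then holds for at least one $s$. ∎
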